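# A Counting Proof of the Self-Correcting Properties of BFGS Updating

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the self-correcting theorem for BFGS updating, which is due to Byrd and Nocedal and is the basis of Curtis's variable-metric algorithm for stochastic optimization. The proof needs no potential function. The curvatures along the steps and the eigenvalues of the final matrix are placed in one list. The sum of this list is at most linear in the number of iterations and its product decays at most exponentially, so few of its entries can be very small. The resulting constants are explicit, and an example shows that their order of dependence on the fraction of good iterations is optimal. A short proof of global convergence of the algorithm is also included.

## 1. Introduction

The matrices produced by Broyden-Fletcher-Goldfarb-Shanno (BFGS) updating can become arbitrarily ill-conditioned, even when every curvature pair supplied to the update is well scaled. Nevertheless, in most iterations the matrix acts on the current step as a well-conditioned matrix would. This is the *self-correcting* theorem of Byrd & Nocedal (1989, Thm. 2.1). It is Theorem 1 of (Curtis, 2016), whose algorithm is designed to enforce its hypotheses, and it is the main subject of this paper. It has also been applied to nonsmooth problems (Curtis et al., 2019) and noisy problems (Xie et al., 2019).

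Two lines of argument are established in this area. Powell (1976) and Byrd et al. (1987) estimate the trace and the determinant separately, then connect them through the arithmetic-geometric mean inequality. Byrd & Nocedal (1989) merge them into the potential $\operatorname{trace}(H)-\ln\det(H)$. The proof in (Curtis, 2016) takes the second route, as do recent complexity analyses (Jin et al., 2024; Rodomanov, 2024; Ding et al., 2026). The proof given here starts from Powell's two estimates and finishes with a direct count.

### 1.1. Contributions

- The self-correcting theorem and its corollary (Curtis, 2016, Thm. 1 and Cor. 2) are proved in full, including the trace and determinant formulas. Beyond those formulas, the theorem requires only the Cauchy-Schwarz inequality and $x\le e^x$.
- The constants are obtained in closed form and are shown to have the best possible order as the fraction of good iterations tends to one.
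- The global convergence theorem (Curtis, 2016, Thm. 5) is proved without its two auxiliary lemmas on sequences. The device used for this is standard (Robbins & Siegmund, 1971), and no novelty is claimed for it. The rates for strongly convex objectives in that paper are not revisited.

## 2. Fundamentals

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbb N:=\{1,2,\dots\}$. To minimize $f:\mathbb R^d\to\mathbb R$, Algorithm SC-BFGS of (Curtis, 2016) takes a point $w_1$, a symmetric matrix $M_1\succ0$, and positive stepsizes $\{\alpha_k\}$. With $g_k$ a stochastic gradient at $w_k$, it sets

$$s_k:=-\alpha_kM_kg_k,\qquad w_{k+1}:=w_k+s_k,\tag{1}$$

$$M_{k+1}:=V_k^TM_kV_k+\frac{s_ks_k^T}{s_k^Tv_k},\quad\text{where}\quad V_k:=I-\frac{v_ks_k^T}{s_k^Tv_k}.\tag{2}$$

Here $v_k:=\beta_ks_k+(1-\beta_k)\alpha_k(g_{k+1}-g_k)$, and $\beta_k$ is the least number in $[0,1]$ for which

$$\eta\le\frac{s_k^Tv_k}{\|s_k\|^2}\quad\text{and}\quad\frac{\|v_k\|^2}{s_k^Tv_k}\le\theta.\tag{3}$$

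The constants $\eta\in(0,1)$ and $\theta\in(1,\infty)$ do not depend on $k$, and (3) presupposes $s_k\neq0$. The inverses $H_k:=M_k^{-1}$ obey

$$H_{k+1}=P_k^TH_kP_k+\frac{v_kv_k^T}{s_k^Tv_k},\quad\text{where}\quad P_k:=I-\frac{s_ks_k^TH_k}{s_k^TH_ks_k}.\tag{4}$$

This familiar fact is verified in the proof of Corollary 2.

## 3. Self-Correcting Properties by Counting

Consider (4) with any symmetric $H_1\succ0$ and any pairs $(s_k,v_k)$ satisfying (3). Suppose that $H_k\succ0$. As in (Rodomanov, 2024), it is convenient to use the two quotients in (3) with $H_ks_k$ in place of $v_k$:

$$q_k:=\frac{s_k^TH_ks_k}{\|s_k\|^2}\quad\text{and}\quad r_k:=\frac{\|H_ks_k\|^2}{s_k^TH_ks_k}.$$

By the Cauchy-Schwarz inequality, $0<q_k\le r_k$.

The update exchanges one rank-one term for another. Indeed, let $Q:=P_k^TH_kP_k\succeq0$, $u:=H_ks_k/\sqrt{s_k^TH_ks_k}$, and $z:=v_k/\sqrt{s_k^Tv_k}$. Expanding $Q$ gives

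$$H_k=Q+uu^T,\qquad H_{k+1}=Q+zz^T,\qquad Qs_k=0.$$

In orthonormal coordinates whose first axis lies along $s_k$, one has $Q=\operatorname{diag}(0,\bar Q)$. If a vector $x$ has first coordinate $[x]_1\ne0$, then subtracting multiples of the first row from the other rows shows that $\det(Q+xx^T)=[x]_1^2\det(\bar Q)$, where $\det(\bar Q):=1$ if $d=1$. Since $\|u\|^2=r_k$, $\|z\|^2\le\theta$, $[u]_1^2=q_k$, and $[z]_1^2\ge\eta$, it follows that

$$\operatorname{trace}(H_{k+1})+r_k\le\operatorname{trace}(H_k)+\theta
\quad\text{and}\quad
q_k\det(H_{k+1})\ge\eta\det(H_k).\tag{5}$$

In particular, $H_{k+1}\succeq0$ is nonsingular. By induction, $H_k\succ0$ and (5) hold for every $k$. These one-step relations are classical (Pearson, 1969; Powell, 1976).

Nothing else about the update is needed for the following theorem. Its proof, like the others, is in Appendix A.

**Theorem 1.** *Let $H_1\succ0$, and let (3) and (4) hold for all $k\in\mathbb N$. Given $p\in(0,1)$, define*

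$$C:=\max\big\{\operatorname{trace}(H_1)+\theta,\ -\ln\big(\eta\min\{1,\det(H_1)\}\big)\big\},$$

$$\lambda:=\frac{3C}{1-p},\qquad\kappa:=e^{-\lambda},\qquad\iota:=\sqrt{\kappa/\lambda}.$$

*Then, for every $K\in\mathbb N$, at least $\lceil pK\rceil$ indices $k\in\{1,\dots,K\}$ satisfy $\kappa\le q_k\le r_k\le\lambda$, and hence*

$$\iota\le\frac{s_k^TH_ks_k}{\|s_k\|\|H_ks_k\|}\quad\text{and}\quad\kappa\le\frac{\|H_ks_k\|}{\|s_k\|}\le\lambda.\tag{6}$$

For the scaling matrices of the algorithm, the conclusion reads as follows.

**Corollary 2.** *Let $M_1\succ0$, let (1)–(3) hold for all $k\in\mathbb N$, and let $p\in(0,1)$. Take $\kappa$ and $\lambda$ from Theorem 1 with $H_1=M_1^{-1}$. Then, for every $K\in\mathbb N$, at least $\lceil pK\rceil$ indices $k\in\{1,\dots,K\}$ satisfy*

$$\lambda^{-1}\|g_k\|^2\le g_k^TM_kg_k\quad\text{and}\quad\|M_kg_k\|^2\le\kappa^{-2}\|g_k\|^2.$$

### 3.1. Comparison with Earlier Arguments

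The arguments mentioned in §1 all use the formulas behind (5), so the comparison concerns what comes afterward.

The Byrd-Nocedal proof, as presented in (Curtis, 2016), introduces the potential and rewrites its increment in terms of an angle so as to isolate two nonpositive terms. It then bounds an order statistic of their sums, examines the sublevel sets of $x-1-\ln x$, and converts back to (6).

Rodomanov (2024, Lemmas 2.1 and 4.7) gives a particularly economical version of the first part, which up to scaling bounds $\sum_k(r_k-1-\ln q_k)$. Deducing Theorem 1 that way still requires the potential, nonnegativity of the summands, a count, and the recovery of separate bounds on $q_k$ and $r_k$ from a bound on their combination. In the present proof, the two quotients are never combined, so the counts give the desired bounds directly.

Powell's argument is the closest in spirit. It applies the arithmetic-geometric mean inequality to the eigenvalues and to the $r_k$, which gives bounds on products over all iterations. Bounds for individual iterations must then be extracted from these. The simplification here is to treat $q_1,\dots,q_K$ and the eigenvalues of $H_{K+1}$ as a single list, whose small entries are counted in one line. Counting small factors from a lower bound on a product is itself an old idea; it is used, for example, by Lück (1994) to count small eigenvalues.

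## 4. Global Convergence

Let $\mathbb E_k$ denote expectation conditioned on the random seeds that generated $g_1,\dots,g_{k-1}$. These seeds determine $w_k$. The point $w_1$ and the stepsizes are deterministic.

**Assumption 3.** *The function $f$ is continuously differentiable. On an open set $\mathcal W$ containing the segments $[w_k,w_{k+1}]$, it is bounded below by $f_{\min}$ and its gradient is $L$-Lipschitz. There are positive constants $\rho$, $\sigma$, and $\tau$ such that, for all $k\in\mathbb N$,*

$$\nabla f(w_k)^T\mathbb E_k[M_kg_k]\ge\rho\|\nabla f(w_k)\|^2
\quad\text{and}\quad
\mathbb E_k[\|M_kg_k\|^2]\le\sigma+\tau\|\nabla f(w_k)\|^2.\tag{7}$$

This is Assumption 3 of (Curtis, 2016) with one point made explicit. The wording there places only the iterates in $\mathcal W$, but the descent inequality used in its analysis needs the segments between them. The example in §5.2 shows that the next theorem is false if this requirement is dropped.

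**Theorem 4.** *Suppose that Assumption 3 holds, $\sum_k\alpha_k=\infty$, and $\sum_k\alpha_k^2<\infty$. Then $\{\mathbb E[f(w_k)]\}$ has a finite limit,*

$$\sum_{k=1}^\infty\alpha_k\mathbb E[\|\nabla f(w_k)\|^2]<\infty,\quad\text{and}\quad\liminf_{k\to\infty}\mathbb E[\|\nabla f(w_k)\|]=0.$$

## 5. Examples

### 5.1. Order of the Constants

In Theorem 1, each of $\lambda$, $\ln(1/\kappa)$, and $\ln(1/\iota)$ is $\mathcal O(1/(1-p))$ as $p\to1$. For comparison, the value of $\lambda$ recorded in the proof in (Curtis, 2016) is exponential in $1/(1-p)$. Steps along eigenvectors show that none of the three orders can be reduced.

**Proposition 5.** *Let $d=2$, $H_1=I$, $n\in\mathbb N$, and $p\in(\frac n{n+1},1)$. Suppose that positive constants $\iota$, $\kappa$, and $\lambda$ are such that, for every sequence of pairs satisfying (3) and every $K\ge2$, (6) holds for at least $\lceil pK\rceil$ indices $k\le K$. Then*

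$$\lambda\ge1+n(\theta-1),\qquad\kappa\le\theta^{-n},\qquad\iota\le2\theta^{-n/2}.$$

### 5.2. Segments Between Iterates

Let $d=1$ and $x_k:=\sum_{j<k}1/j$. The intervals $(x_k-\frac1{4k},x_k+\frac1{4k})$ have disjoint closures and do not accumulate. Hence there is a smooth $f$ that equals $x_k-w$ on the $k$th interval for every $k$. On the union $\mathcal W$ of the intervals, $f\ge-\frac14$ and $f'=-1$.

Run SC-BFGS with exact gradients, $w_1=0$, $M_1=1/\eta$, and $\alpha_k=\eta/k$. By induction, $w_k=x_k$, $v_k=\eta s_k$, and $M_k=1/\eta$. The iterates lie in $\mathcal W$, and (7) holds with $\rho=\eta^{-1}$, $\tau=\eta^{-2}$, and any $\sigma>0$. Yet $|f'(w_k)|=1$ for all $k$.

## 6. Conclusion

The self-correcting properties of BFGS updating follow from two counts. The trace limits how often $r_k$ is large, and the determinant, together with the same trace bound, limits how often $q_k$ is small. The argument covers every initial positive definite matrix, every number of iterations, and every fraction $p<1$, with constants of optimal order in $1-p$.

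## A. Proofs

*Proof of Theorem 1.* Adding the first inequality in (5) over $k\le K$, and multiplying the second, gives

$$\operatorname{trace}(H_{K+1})+\sum_{k=1}^Kr_k\le\operatorname{trace}(H_1)+\theta K\le CK,\tag{8}$$

$$\det(H_{K+1})\prod_{k=1}^Kq_k\ge\eta^K\det(H_1)\ge e^{-CK}.\tag{9}$$

By (8), at most $CK/\lambda$ indices have $r_k>\lambda$.

Let $m$ be the number of indices with $q_k<e^{-\lambda}$. The left side of (9) is the product of $q_1,\dots,q_K$ and the eigenvalues of $H_{K+1}$. These numbers are positive, and their sum is at most $CK$ by (8) and $q_k\le r_k$. Bounding the $m$ small $q_k$ by $e^{-\lambda}$ and every other factor $x$ by $e^x$ gives

$$e^{-CK}\le e^{-\lambda m}e^{CK},\qquad\text{so}\qquad m\le2CK/\lambda.$$

Thus all but at most $3CK/\lambda=(1-p)K$ indices, hence at least $\lceil pK\rceil$ of them, satisfy $\kappa\le q_k\le r_k\le\lambda$. These satisfy (6), whose two quotients equal $\sqrt{q_k/r_k}$ and $\sqrt{q_kr_k}$. □

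*Proof of Corollary 2.* Define $\{H_k\}$ by (4) and suppose that $M_kH_k=I$. With $Q$ as in §3, one has $V_kH_{k+1}=Q=H_kP_k$, $V_k^TP_k=V_k^T$, and $s_k^TH_{k+1}=v_k^T$. Therefore

$$M_{k+1}H_{k+1}=V_k^T+\frac{s_kv_k^T}{s_k^Tv_k}=I,$$

so $M_k=H_k^{-1}$ for all $k$. Now (1) gives $H_ks_k=-\alpha_kg_k$, whence

$$g_k^TM_kg_k=\frac{\|g_k\|^2}{r_k}\quad\text{and}\quad\|M_kg_k\|^2=\frac{\|g_k\|^2}{q_kr_k}.$$

The bounds $\kappa\le q_k\le r_k\le\lambda$ of Theorem 1 finish the proof. □

The one-step estimate in the next proof is the usual one for stochastic gradient methods; see (Curtis, 2016; Bottou et al., 2018).

*Proof of Theorem 4.* Let $F_k:=\mathbb E[f(w_k)]-f_{\min}\ge0$ and $G_k:=\mathbb E[\|\nabla f(w_k)\|^2]$. Every $G_k$ is finite, since Lipschitz continuity and (7) give $G_{k+1}\le2G_k+2L^2\alpha_k^2(\sigma+\tau G_k)$.

Integrating $\nabla f$ along $[w_k,w_{k+1}]$ gives $f(w_{k+1})\le f(w_k)+\nabla f(w_k)^Ts_k+\frac12L\|s_k\|^2$. Taking expectations and using (7),

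$$F_{k+1}\le F_k-\alpha_k\big(\rho-\tfrac12\alpha_kL\tau\big)G_k+\tfrac12L\sigma\alpha_k^2.$$

In particular, every $F_k$ is finite. Set $U_k:=F_k+\frac12L\sigma\sum_{j\ge k}\alpha_j^2\ge0$. Because $\alpha_k\to0$, for all large $k$ one has

$$U_k-U_{k+1}\ge\tfrac12\rho\alpha_kG_k\ge0.$$

Hence $\{U_k\}$ converges, and telescoping gives $\sum_k\alpha_kG_k<\infty$. Since $U_k-F_k\to0$, the sequence $\{F_k\}$ converges as well. Finally, $\sum_k\alpha_k=\infty$ forces $\liminf_kG_k=0$, and $\mathbb E[\|\nabla f(w_k)\|]\le\sqrt{G_k}$. □

*Proof of Proposition 5.* For $K=n+1$ one has $\lceil pK\rceil=K$, so (6) must hold at $k=n+1$. Any $s_{n+1}\ne0$ is admissible, since one may take $v_k=s_k$ for all $k>n$.

For $k\le n$, let $s_k$ and $t_k$ be orthonormal eigenvectors of $H_k$, let $h_k$ be the eigenvalue belonging to $t_k$, and set $v_k:=s_k+\sqrt{\theta-1}\,t_k$. The quotients in (3) equal $1$ and $\theta$. The matrix

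$$H_{k+1}=h_kt_kt_k^T+v_kv_k^T$$

has trace $h_k+\theta$ and determinant $h_k$. Write $a_k\le b_k$ for the eigenvalues of $H_k$. Then $a_{k+1}\le s_k^TH_{k+1}s_k=1$ and $b_{k+1}\ge\|v_k\|^2=\theta$, so

$$b_{k+1}\ge h_k+\theta-1\quad\text{and}\quad a_{k+1}\le h_k/\theta.$$

Always choosing $h_k=b_k$ gives $b_{n+1}\ge1+n(\theta-1)$, while always choosing $h_k=a_k$ gives $a_{n+1}\le\theta^{-n}$. Taking $s_{n+1}$ to be the corresponding eigenvector proves the bounds on $\lambda$ and $\kappa$.

In the second case, write $H_{n+1}=\operatorname{diag}(a,b)$ in an eigenbasis, where $a\le\theta^{-n}$ and $b\ge1$. For $s_{n+1}=(\sqrt b,\sqrt a)^T$, the first quotient in (6) equals $2\sqrt{ab}/(a+b)\le2\sqrt{a/b}\le2\theta^{-n/2}$, which proves the bound on $\iota$. □
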